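\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Pfn}{\mathcal{P}}
\newcommand{\Sn}{\mathbf{S}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Logit Play in Endogenous Networks:\\
Stationarity by Conditioning on the Menu}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\small
\textbf{Abstract.}
In the $k$-player dynamic of Badev (2017), one agent at a time revises her action
and $k-1$ of her links in a potential game. Suppose that preference shocks are
i.i.d.\ Gumbel, and that every meeting has a positive probability which does not
depend on the choices it opens for revision. Badev's main theorem says that play
then converges to a Gibbs distribution which is the same for all $k$. This note
gives a short, self-contained proof. Under the Gibbs distribution, the old state and
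the new state have the same law given the mover's menu, so neither transition
probabilities nor detailed balance are needed. Ergodicity is proved, as in the
original statement, for any i.i.d.\ shocks with unbounded support. For a constant
potential and uniform meetings, Badev's formula for the second eigenvalue follows
from one inequality and one eigenfunction.
\end{quote}

\noindent\textbf{JEL Codes:} C73, D85\\
\textit{Keywords:} Network Formation, Potential Games, Logit Dynamics.

\section{Introduction}

A researcher usually sees a friendship network once, long after people began to
form it. To learn about preferences from that snapshot, she needs the long-run
distribution of links and behaviors, and she would like it not to depend on how many
friendships people reconsider at a time. Theorem 1 of Badev (2017) provides such a
distribution. It is the likelihood in that paper's estimation and the basis of its
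ranking of equilibria.

Why should the size of a meeting not matter? Call the set of states among which the
mover chooses her \emph{menu}, and imagine an observer who sees only the menu. Let
$\Pfn$ be the potential of the game and $\beta$ the scale of the Gumbel shocks, and
draw the old state with weights $e^{\Pfn/\beta}$. If the chance of the meeting is
the same at every state on the menu, the observer's posterior for the \emph{old}
state has weights $e^{\Pfn/\beta}$ on the menu. By the logit rule, his forecast for
the \emph{new} state has these weights too. The two states therefore have the same
distribution, whatever the menus look like.

This note (i) turns that observation into a proof of the formula for the stationary
distribution, (ii) obtains uniqueness and convergence, for positive meeting
probabilities and unbounded i.i.d.\ shocks, from the fact that the network can
always empty itself, and (iii) proves Badev's second theorem, on the speed of
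convergence under a constant potential and uniform meetings, without constructing an
eigenbasis. Only elementary probability and linear algebra are used.

\subsection*{Related literature}

The Gibbs form of the long-run distribution of logit play goes back to Blume (1993),
and Mele (2017) derives it for networks revised one link at a time. Badev (2017)
treats joint revisions of an action and several links. His proof sums logit
probabilities over all meetings that connect two states and verifies detailed
balance. Badev (2021) gives analogous theorems for links that require consent. In a
model of teams, Badev (2026) notes that a logit revision is a block Gibbs update. He
also shows, for general potentials and nested state-independent updates, that larger
meetings weakly increase the spectral gap. That extension is not treated here.

The theorems below are Badev's, and the tools are classical. That redrawing from a
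conditional law preserves a distribution is the principle behind the Gibbs sampler
(Geman and Geman, 1984) and data augmentation (Tanner and Wong, 1987). The closest
forms of the argument are in Liu, Wong and Kong (1994) and Andersen and Diaconis
(2007); in their language, the menu is an auxiliary variable. The logit rule is in
McFadden (1974), and reading a potential off shared payoff terms is as in Ui (2000).
Lemma \ref{lem:doeblin} is the contraction argument of Markov and Doeblin, followed
by Rajchman's proof of the strong law. The eigenvalue bound is a coordinatewise form
of M.-F.~Chen's coupling bound (Levin and Peres, 2017, Theorem 13.1). I claim no new
principle. The contribution is the shorter derivation, which section
\ref{sec:discussion} compares with the existing ones.

Section 2 sets out the model and the two theorems, and section 3 concludes. The
appendix contains complete proofs.

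\section{A Model of Links and Actions}

\subsection{Players and preferences}

There are $n\ge2$ agents. A state $S\in\Sn$ is an $n\times n$ matrix of zeros and
ones, with actions $a_i$ on the diagonal and directed links $g_{ij}$ off it. Agent
$i$ controls row $i$. The attributes $X$ are fixed throughout, and I write
$v_i=v(X_i)$ and $w_{ij}=w(X_i,X_j)$. In all sums the indices $i,j,l$ are
distinct.\footnote{This follows equation (2) of Badev (2017). A term $ha_ia_j$ with
$j=i$ in the payoff could be absorbed into $v_i$.} The payoff of $i$ is
\[
u_i(S)=v_ia_i+\sum_j w_{ij}g_{ij}
+\sum_j\bigl(ha_ia_j+\phi a_ia_jg_{ij}g_{ji}+mg_{ij}g_{ji}\bigr)
+q\sum_{j,l}g_{ij}g_{jl}g_{li}.
\]
The potential lists every such term once:
\[
\Pfn(S)=\sum_i v_ia_i+\sum_{i,j}w_{ij}g_{ij}
+\sum_{i<j}\bigl(ha_ia_j+\phi a_ia_jg_{ij}g_{ji}+mg_{ij}g_{ji}\bigr)
+q\sum_{i<\min(j,l)}g_{ij}g_{jl}g_{li}.
\]
The terms of $\Pfn$ that contain an entry of row $i$ are exactly the terms of $u_i$.
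Hence
\begin{equation}\label{eq:potential}
\Pfn-u_i\ \text{ does not depend on row } i .
\end{equation}
This is the only property of the payoffs used below. It says that $\Pfn$ is an exact
potential in the sense of Monderer and Shapley (1996).

\subsection{Adaptive behavior and random utility}

\subsubsection{The $k$-player dynamic ($k$-PD)}

Fix $1<k\le n$. A \emph{meeting} $\mu=(i,J)$ consists of a mover $i$ and a set $J$
of $k-1$ other agents. Its \emph{block} consists of the entries $a_i$ and $g_{ij}$,
$j\in J$. In period $t$, given the past, the meeting $\mu_t$ equals $\mu$ with
probability $p_\mu(S_{t-1})$. The \emph{menu} $M_t$ is the set of the $2^k$ states
that agree with $S_{t-1}$ outside the block, and the mover chooses $S_t$ from $M_t$.
A menu reveals its meeting, since the block is the set of entries that vary over the
menu.

\begin{assumption}\label{as:meet}
$p_\mu(S)>0$ for every meeting $\mu$ and every state $S$.
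\end{assumption}

\subsubsection{Preference shocks}

\begin{assumption}\label{as:shock}
The mover maximizes $u_i(S)+\epsilon_S$ over her menu. The shocks are i.i.d.\ across
states, agents and periods, are independent of the past and of the current meeting,
and have unbounded support.\footnote{The support may be unbounded on one side only,
and atoms are allowed. Ties are broken by any fixed rule, possibly random, that uses
only the current state, meeting and shocks.}
\end{assumption}

\begin{assumption}\label{as:gumbel}
The shocks are Gumbel: $\Pr(\epsilon\le x)=\exp(-e^{-(x-\alpha)/\beta})$, with
$\beta>0$.
\end{assumption}

\begin{assumption}\label{as:block}
$p_\mu(S)$ does not depend on the entries of $S$ in the block of $\mu$.
\end{assumption}

These are Assumptions 1--4 of Badev (2017). They let the probability of a meeting
depend on the state outside its block.

\begin{theorem}\label{thm:main}
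\textsc{[Stationary distribution]} Let $1<k\le n$.
\begin{enumerate}
\item Under assumptions \ref{as:meet} and \ref{as:shock}, the $k$-PD has exactly one
stationary distribution $\pi_k$. From any initial distribution, and for all
$S\in\Sn$ and $f:\Sn\to\mathbb{R}$,
\begin{equation}\label{eq:ergodic}
\Pr(S_t=S)\to\pi_k(S),\qquad
\frac1T\sum_{t=0}^Tf(S_t)\to\int f\,d\pi_k\quad\text{almost surely.}
\end{equation}
\item Under assumptions \ref{as:meet}--\ref{as:block}, $\pi_k$ is the distribution
$\pi(S)\propto\exp(\Pfn(S)/\beta)$, which is the same for every $k$.
\end{enumerate}
\end{theorem}

The meeting size does affect how quickly the limit is approached. For a given
initial state, let $d_k(t)=\max_{A\subseteq\Sn}|\Pr(S_t\in A)-\pi(A)|$.

\begin{theorem}\label{thm:speed}
\textsc{[Speed of convergence]} Suppose that assumptions \ref{as:shock} and
\ref{as:gumbel} hold, that $\Pfn$ is constant, and that all meetings are equally
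likely.\footnote{Badev (2017) imposes uniform meetings in the proof of his Theorem 2,
though not in its statement. The formula needs such a restriction. For any positive
state-independent meeting probabilities, the proof below shows that the second
eigenvalue is one minus the smallest probability that an entry is in the block.}
Then the second largest eigenvalue of the $k$-PD, in value and in modulus, is
\[
\lambda_k=1-\frac{k-1}{n(n-1)}=\frac1n\Bigl(n-1+\frac{n-k}{n-1}\Bigr).
\]
From every initial state, $\frac12\lambda_k^t\le d_k(t)\le n^2\lambda_k^t$. In
particular, $d_{k'}(t)/d_k(t)\to0$ whenever $2\le k<k'\le n$.
\end{theorem}

The number $\lambda_k$ is simply the probability that a given link is not
reconsidered in a given period.

\subsection{Discussion}\label{sec:discussion}

\subsubsection{Comparison with earlier proofs}

A proof by detailed balance fixes two states and must account for every meeting that
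leads from one to the other. In Badev (2017) this takes a family of sets of
meetings, a three-part symmetry lemma whose proof is omitted, and a comparison of
two sums of logit fractions. Conditioning on the menu removes all three steps. A
menu belongs to a single meeting, and two distributions on it with proportional
weights are equal, so denominators never have to be compared.

The familiar shortcut is to write the chain as an average of block Gibbs updates,
each of which preserves $\pi$; see the heat-bath chains of Dyer, Greenhill and
Ullrich (2014). That argument uses constant weights, so it needs a further step to
reach the state-dependent meetings of theorem \ref{thm:main}. Here no update kernels
are formed, and state dependence is a factor that cancels in Bayes' rule.

For part 1, the original proof appeals to the convergence theory of finite chains.
The proof here checks only that one state can be reached from all states in $n^2$
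periods. The convergence argument that follows is standard and is included to keep
the note self-contained.

For theorem \ref{thm:speed}, the original proof constructs $2^{n^2}$ orthogonal
eigenfunctions, writes their eigenvalues as sums of binomial coefficients, and finds
the second largest. These steps are replaced by inequality \eqref{eq:influence} and
the single eigenfunction $g_{12}-\frac12$.

\subsubsection{Meetings of random size}

The proof of theorem \ref{thm:main} never uses that all menus have the same size.
Suppose that $k$ is redrawn each period from a fixed distribution on
$\{2,\dots,n\}$, independently of the past, and that assumptions
\ref{as:meet}--\ref{as:block} hold for each $k$. The same proof then shows that play
converges to $\pi$. Badev (2017) describes an extension of this kind and omits its
proof.

\section{Concluding remarks}

Each hypothesis of theorem \ref{thm:main} has one job. Assumptions \ref{as:meet} and
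\ref{as:shock} make the process forget where it started. The potential and
assumption \ref{as:gumbel} give the new state Gibbs weights on the menu, and
assumption \ref{as:block} ensures that the old state keeps them. The number of links
on the menu plays no part in this comparison, which is why it does not appear in the
likelihood.

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part 1.} Let $c=\max_{i,S,S'}|u_i(S)-u_i(S')|$. As the support of the shocks is
unbounded, there is a $y$ with $\Pr(\epsilon<y)>0$ and $\Pr(\epsilon>y+c)>0$. A state
on a menu is chosen if its shock exceeds $y+c$ and all other shocks on the menu are
below $y$. So every state on a menu is chosen with positive probability. Every entry
lies in some block, and every meeting is possible. Hence in one period the chain can
stay put, or turn any single one into a zero. It can therefore be at the zero matrix
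after exactly $n^2$ periods, from any start. Lemma \ref{lem:doeblin} below now gives
part 1.

\emph{Part 2.} Put $r_S=e^{\Pfn(S)/\beta}$ and draw $S_0$ from $\pi$. Fix a menu $M$,
with meeting $\mu$ and mover $i$. I claim that, given $M_1=M$, each of $S_0$ and
$S_1$ is distributed on $M$ in proportion to $r_S$.

\emph{The old state.} The menu is $M$ exactly when $S_0\in M$ and $\mu_1=\mu$. So for
$S\in M$,
\[
\Pr(S_0=S,\ M_1=M)=\pi(S)\,p_\mu(S)\ \propto\ r_S,
\]
because $p_\mu$ is constant on $M$ by assumption \ref{as:block}.

\emph{The new state.} By \eqref{eq:potential}, $\Pfn-u_i$ is constant on $M$. The
mover therefore picks the $S\in M$ with the smallest
$\tau_S=e^{-(\Pfn(S)+\epsilon_S-\alpha)/\beta}$. By assumptions \ref{as:shock} and
\ref{as:gumbel}, the $\tau_S$ are independent of each other and of $M_1$, and
$\Pr(\tau_S>x)=e^{-r_Sx}$ for $x>0$. So for $S\in M$,
\begin{equation}\label{eq:logit}
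\Pr(S_1=S\mid M_1=M)=r_S\int_0^\infty\prod_{S'\in M}e^{-r_{S'}x}\,dx\ \propto\ r_S .
\end{equation}

Thus $S_0$ and $S_1$ have the same law given $M_1$, and hence the same law. So $\pi$
is stationary, and $\pi_k=\pi$ by part 1.
\end{proof}

For a Markov chain $(S_t)$, write $Kf(S)=\E[f(S_1)\mid S_0=S]$.

\begin{lemma}\label{lem:doeblin}
Suppose that a Markov chain on a finite set has a state $O$ and an integer $N\ge1$
such that $\Pr(S_N=O\mid S_0=S)>0$ for all $S$. Then it has exactly one stationary
distribution $\nu$, and \eqref{eq:ergodic} holds from any initial distribution with
$\nu$ in place of $\pi_k$.
\end{lemma}

\begin{proof}
Let $\delta\in(0,1)$ be a lower bound for these probabilities. For every $f$,
\[
\delta f(O)+(1-\delta)\min f\ \le\ K^Nf\ \le\ \delta f(O)+(1-\delta)\max f .
\]
The intervals $[\min K^tf,\max K^tf]$ are nested, because $K$ averages, and by the
display their lengths shrink at least by the factor $1-\delta$ every $N$ steps. So
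$K^tf$ converges geometrically fast to a constant. Taking indicators for $f$ shows
that the law of $S_t$ has a limit $\nu$ that does not depend on the initial law. The
law of $S_{t+1}$ has the same limit, so $\nu$ is stationary. Starting the chain from
any stationary law shows that this law is $\nu$.

For time averages we may assume $\int f\,d\nu=0$ and $|f|\le1$. Then
$|\E f(S_s)f(S_{s+t})|\le\max|K^tf|$, which decays geometrically in $t$. Hence
$Y_T=\sum_{t=0}^Tf(S_t)$ satisfies $\E Y_T^2=O(T)$. It follows that
$\E\sum_{j\ge1}(Y_{j^2}/j^2)^2<\infty$, so $Y_{j^2}/j^2\to0$ almost surely. Since
$|Y_T-Y_{j^2}|\le2j$ for $j^2\le T<(j+1)^2$, also $Y_T/T\to0$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:speed}]
By \eqref{eq:logit}, the mover fills her block with fair coin flips. So the
transition matrix is symmetric and $\pi$ is uniform. A given link is in the block
with probability $\frac1n\cdot\frac{k-1}{n-1}=1-\lambda_k$, and a given action with
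probability $\frac1n\ge1-\lambda_k$.

For an entry $e$, let $D_ef$ be the largest value of $|f(S)-f(S')|$ over states that
differ only at $e$. Update two such states with the same meeting and the same coins.
They become equal if $e$ is in the block, and otherwise still differ only at $e$.
Therefore
\begin{equation}\label{eq:influence}
D_e(Kf)\le\lambda_k\,D_ef .
\end{equation}
A nonconstant eigenfunction has $D_ef>0$ for some $e$, so its eigenvalue has modulus
at most $\lambda_k$. The function $f=g_{12}-\frac12$ keeps its value with probability
$\lambda_k$ and is otherwise redrawn with mean zero, so $Kf=\lambda_kf$. This
identifies the second eigenvalue.

The same function gives $|\Pr(g_{12}=1\text{ at time }t)-\frac12|=\frac12\lambda_k^t$,
which is the lower bound on $d_k(t)$. For the upper bound, any two states differ in
at most $n^2$ entries. By \eqref{eq:influence}, any two values of $K^t\mathbf 1_A$
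thus differ by at most $n^2\lambda_k^t$, and their $\pi$-average is $\pi(A)$.
Finally, $\lambda_k$ is positive and strictly decreasing in $k$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Andersen, H. C. and P. Diaconis (2007). Hit and run as a unifying device.
\emph{Journal de la Soci\'et\'e Fran\c{c}aise de Statistique} 148(4), 5--28.

Badev, A. (2017). Discrete games in endogenous networks: Equilibria and policy.
arXiv:1705.03137.

Badev, A. (2021). Nash equilibria on (un)stable networks. \emph{Econometrica} 89,
1179--1206. arXiv:1901.00373.

Badev, A. (2026). Team stability: Theory and evidence. arXiv:2611.19476.

Blume, L. E. (1993). The statistical mechanics of strategic interaction.
\emph{Games and Economic Behavior} 5, 387--424.

Dyer, M., C. Greenhill and M. Ullrich (2014). Structure and eigenvalues of heat-bath
Markov chains. \emph{Linear Algebra and its Applications} 454, 57--71.
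arXiv:1301.4055.

Geman, S. and D. Geman (1984). Stochastic relaxation, Gibbs distributions, and the
Bayesian restoration of images. \emph{IEEE Transactions on Pattern Analysis and
Machine Intelligence} 6, 721--741.

Levin, D. A. and Y. Peres (2017). \emph{Markov Chains and Mixing Times}, 2nd ed.
American Mathematical Society.

Liu, J. S., W. H. Wong and A. Kong (1994). Covariance structure of the Gibbs sampler
with applications to the comparisons of estimators and augmentation schemes.
\emph{Biometrika} 81, 27--40.

McFadden, D. (1974). Conditional logit analysis of qualitative choice behavior. In
P. Zarembka (ed.), \emph{Frontiers in Econometrics}, 105--142. Academic Press.

Mele, A. (2017). A structural model of dense network formation. \emph{Econometrica}
85, 825--850.

Monderer, D. and L. S. Shapley (1996). Potential games. \emph{Games and Economic
Behavior} 14, 124--143.

Tanner, M. A. and W. H. Wong (1987). The calculation of posterior distributions by
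data augmentation. \emph{Journal of the American Statistical Association} 82,
528--540.

Ui, T. (2000). A Shapley value representation of potential games. \emph{Games and
Economic Behavior} 31, 121--135.
\par\endgroup

\end{document}
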